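# High order control parameterization for regular optimal control problems with arbitrary sets of junction points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonlinear optimal control problems with mixed constraints and state constraints of arbitrary orders. We assume $C^\infty$ data, a continuous optimal control with Lagrange multipliers, linear independence of the active constraints, and the strict Legendre-Clebsch condition. Nothing is assumed about the junction points. We prove that, for every $\varepsilon>0$ and up to a uniform error $\delta$, the optimal control consists of $O(\delta^{-\varepsilon})$ uniformly smooth arcs. Hence it lies in $H^s$ for all $s<3/2$. Piecewise polynomials of degree $k$ approximate it with order $k+1$ on a uniform grid of $N$ cells with $O(N^\varepsilon)$ additional nodes. If quadratic growth holds and the state constraints are initially inactive, control parameterization with free nodes converges with order $k+1$ in the cost and $(k+1)/2$ in $L^2$. We also treat data of finite smoothness, and bang and singular arcs under commutation conditions and a strict generalized Legendre-Clebsch condition.

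**Keywords:** nonlinear optimal control, state constraints, chattering, regularity, control parameterization.

## 1. Introduction

A constrained optimal control usually has corners at its junction points, however smooth the data are. On uniform grids, one corner in general limits the order of approximation to $1$ in $L^\infty$ and $3/2$ in $L^2$. Methods of higher order therefore locate the junction points. Alt (2003) proved that order $k+1$ is then attained by polynomials of degree $k$. He considered a scalar bound constraint and assumed a second-order condition and finitely many boundary arcs with nontangential junctions. The analysis of shooting methods for state constraints also assumes finitely many junction points (Bonnans, Hermant, 2009). Recent computations of Trélat, Mortari (2026) illustrate how much is gained by resolving the arcs.

Such an assumption is hard to verify, and it can be false. For $C^\infty$ data the corners may accumulate on a set of positive measure. Even polynomial data can produce infinitely many junction points if there is a state constraint of order three (Robbins, 1980) or a singular arc of order two (Zelikin, Borisov, 1994).

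Much less is known without a structural assumption. Regular optimal controls are Lipschitz continuous (Hager, 1979, Bonnans, 2010). Euler's method has first order error estimates for state constraints of order one (Dontchev, Hager, 2000, see also Bonnans, Festa, 2017). For control constraints, the estimates of Dontchev, Hager, Veliov (2000) and Hager et al. (2018) depend on assumed regularity of the solution. Caponigro et al. (2018) obtain rates for chattering controls from assumptions on how the switching times accumulate. A scalar control bound acts by pointwise truncation, whose effect on smoothness is known (Bourdaud, Meyer, 1991, Oswald, 1992). State constraints admit no such pointwise formula.

We show that the structural assumption always holds in an approximate form, and that this form suffices for approximations of every order. We need a continuous extremal control, linear independence, and the strict Legendre-Clebsch condition. Any finite number of mixed constraints and state constraints of any orders may be active together. For $C^\infty$ data, the number of junction points that matter at accuracy $\delta$ grows more slowly than every power of $1/\delta$ (Theorem 5.2). To our knowledge, the resulting estimates are the first of arbitrarily high order for state constrained problems with nonanalytic data and an arbitrary contact set. They are approximation results, and we do not analyze an algorithm for finding the nodes.

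Section 2 reduces the optimality conditions to a complementarity system. Section 3 introduces a defect, which measures the distance of a solution from a single smooth arc. Section 4 studies the linear system that appears when short intervals are magnified. The main regularity theorem is proved in Section 5. In Section 6 we apply it to control parameterization and show that its hypotheses cannot be relaxed at even one instant. Section 7 treats bang and singular arcs.

## 2. Optimality conditions

The problem is

$$\text{(OC)}\qquad \mathrm{Min}\ J(u)=\int_0^T f_0(x,u)\,dt+\phi(x(T))$$

subject to

$$\dot x=f(x,u),\qquad x(0)=x_0,\qquad g_i(x,u)\le 0,\quad i=1,\dots,r,$$

with $x(t)\in\mathbb R^d$ and $u\in L^\infty(0,T;\mathbb R^m)$. Dependence on time can be included by an additional state.

Each constraint has an order $q_i\ge0$. Mixed constraints and control constraints have order $0$. For a state constraint, put $g_i^{(0)}=g_i$ and $g_i^{(j+1)}=\partial_xg_i^{(j)}f$. We require that $g_i^{(j)}$ be independent of $u$ for $j<q_i$. In both cases we write $c_i=g_i^{(q_i)}$, and we define

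$$H(x,u,\lambda,\eta)=f_0(x,u)+\lambda f(x,u)+\sum_i\eta_ic_i(x,u).$$

Let $D$ denote the distributional time derivative. For a feasible pair $(\tilde x,\tilde u)$, let $\mathcal A(t)=\{i: g_i(\tilde x(t),\tilde u(t))=0\}$. We assume:

**(A1)** The functions $f_0$, $f$ and $g_i^{(j)}$, $0\le j\le q_i$, are of class $C^{p+1}$, where $1\le p\le\infty$, and $\phi$ is of class $C^1$.

**(A2)** The control $\tilde u$ is continuous. There are a Lipschitz function $\lambda$ and functions $\eta_i\in L^\infty$ such that

$$-\dot\lambda=H_x,\qquad H_u=0\qquad\text{a.e. along }(\tilde x,\tilde u,\lambda,\eta).\tag{1}$$

Each $\mu_i=(-D)^{q_i}\eta_i$ is a finite nonnegative measure on $(0,T)$ that vanishes where $g_i<0$.

**(A3)** For every $t$, the vectors $\partial_uc_i(\tilde x(t),\tilde u(t))$, $i\in\mathcal A(t)$, are linearly independent.

**(A4)** The matrix $H_{uu}(\tilde x,\tilde u,\lambda,\eta)$ is uniformly positive definite on $[0,T]$.

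Conditions (1) are the usual first order conditions in indirect form (see Bonnans, Hermant, 2009). If $\hat\lambda,\mu_i$ are the multipliers of the direct form, put

$$\eta_i^0=\mu_i,\qquad \eta_i^{j+1}(t)=\int_t^T\eta_i^j,\qquad \eta_i=\eta_i^{q_i},\qquad \lambda=\hat\lambda-\sum_i\sum_{j=1}^{q_i}\eta_i^j\,\partial_xg_i^{(j-1)}.$$

This substitution leaves $H_{uu}$ unchanged. Boundary conditions play no role before Theorem 6.2.

**EXAMPLE 2.1** *Minimize $\int_0^1(u-w(t))^2dt$ subject to $u\le0$. Let $w\in C^\infty$ vanish on a Cantor set of positive measure and have a simple zero in each of its gaps. Then (A1)–(A4) hold with $p=\infty$, and the corners of $\tilde u=\min(w,0)$ accumulate at every point of the Cantor set.*

We now describe the relation between a constraint and its multiplier, in a form that will also cover bang and singular arcs. Let $q\ge0$ and $\kappa\in[0,\infty]$, with $\kappa=\infty$ if $q=0$. Let $\Omega$ be a bounded open interval. A pair $(y,\eta)\in H^q(\Omega)\times L^2(\Omega)$ is *$(q,\kappa)$-admissible* if $\mu=(-D)^q\eta$ satisfies $0\le\mu\le\kappa$, and if $y\ge0$ in the case $\kappa=\infty$. It is *$(q,\kappa)$-complementary* if, in addition,

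$$\mu=0\ \text{ on }\{y>0\},\qquad \mu=\kappa\ \text{ on }\{y<0\}.$$

Write $y^\pm=\max(\pm y,0)$, and put $\infty\cdot0=0$. For an admissible pair the measure $y\mu+\kappa y^-$ is nonnegative, and it vanishes exactly when the pair is complementary. By mollification,

$$\int\eta\,D^q(\chi y)\,dt+\kappa\int\chi y^-dt\ge0\qquad\text{for }0\le\chi\in C_c^\infty(\Omega),\tag{2}$$

with equality for all such $\chi$ exactly when the pair is complementary.

For finite $p$, consider on a compact interval $I_0$ the system

$$\text{(S)}\qquad\begin{aligned}&\dot z=F(t,z,\eta),\qquad v=G(t,z,\eta),\qquad v_i=D^{q_i}y_i,\\ &(y_i,\eta_i)\text{ is }(q_i,\kappa_i)\text{-complementary in the interior of }I_0.\end{aligned}$$

The following requirements are part of (S). The function $\eta$ is continuous and the measures $\mu_i$ are finite. The maps $F,G$ are of class $C^p$ on the whole space, with bounded derivatives of orders $1,\dots,p$. Finally, $\xi\cdot G_\eta\xi\ge c_0|\xi|^2$ for some $c_0>0$.

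**LEMMA 2.1** *Let (A1)–(A4) hold with $p<\infty$. Then $[0,T]$ can be divided into finitely many intervals on each of which $\tilde u=U(t,z,\eta)$. Here $(z,\eta,y)$ solves a system (S) with all $\kappa_i=\infty$, and $U\in C^p$ has bounded derivatives of orders $1,\dots,p$.*

*Proof.* Fix $t_0$. For $i\notin\mathcal A(t_0)$, the function $\eta_i$ is a polynomial near $t_0$, and we treat it as a given function of time. By (A3), the equation $H_u=0$ determines the remaining $\eta_i$ as continuous functions near $t_0$. Let $\eta$ now denote the vector of these, and let $z=(\tilde x,\lambda)$.

By (A4) and the implicit function theorem, $\tilde u=U(t,z,\eta)$ near $t_0$ with $U\in C^p$. Moreover $U_\eta=-H_{uu}^{-1}B^T$, where $B$ has the rows $\partial_uc_i$, $i\in\mathcal A(t_0)$. Put $y_i=-g_i(\tilde x,\tilde u)$, $F=(f,-H_x)$ and $G_i=-c_i$, with $U$ substituted for $u$. Then $G_\eta=BH_{uu}^{-1}B^T$ is positive definite.

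To obtain globally defined maps, write each of $F,G,U$ as its linearization at $(t_0,z(t_0),\eta(t_0))$ plus a remainder, and cut off the remainder outside a small ball. The first derivatives of the modified remainder tend to zero with the radius, so $G_\eta$ stays uniformly positive definite. Compactness of $[0,T]$ completes the proof. ■

## 3. Comparison with smooth arcs

Fix a solution of (S). From now on, $C$ and $c$ are positive constants that may depend on the solution and on fixed exponents. They do not depend on subintervals, tolerances or grids. The first lemma follows the argument of Hager (1979) and Bonnans (2010).

**LEMMA 3.1** *The functions $\eta$ and $v$ are Lipschitz continuous.*

*Proof.* For interior points $s<t$, let $\Delta$ denote the increment from $s$ to $t$. Then

$$c_0|\Delta\eta|^2\le\Delta v\cdot\Delta\eta+C(t-s)|\Delta\eta|,\qquad|\Delta v|\le C(|\Delta\eta|+t-s).\tag{3}$$

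If $q_i\ge2$ or $\kappa_i<\infty$, then $\eta_i$ is Lipschitz. If $q_i=0$, then $\Delta v_i\Delta\eta_i\le0$. Let $\mathcal B(t)$ be the set of the remaining indices for which $y_i(t)=0$.

Suppose that $\mathcal B(s)=\mathcal B(t)\supset\mathcal B(t')$ for all $t'\in[s,t]$. For each remaining index we then have either $v_i(s)=v_i(t)=0$, because $y_i$ is minimal at both points, or $\Delta\eta_i=0$. So (3) gives $|\Delta\eta|\le L(t-s)$ with a fixed $L$.

We show by induction on the cardinality of $\mathcal B(t_0)$ that $\eta$ is $L$-Lipschitz near $t_0$. Near $t_0$ we have $\mathcal B(t)\subset\mathcal B(t_0)$, and equality holds on a closed set $K$. Split $[s,t]$ at the first and last points of $K\cap[s,t]$, if there are any. The preceding estimate applies between these points, and the induction hypothesis applies elsewhere. ■

Let $\Pi_i^a$ be the set of polynomials $\pi$ with $(-D)^{q_i}\pi=a$. The *defect* of an interval $I$ is

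$$E(I)=\sum_ie_i(I),\qquad e_i(I)=\min\big\{\|v_i\|_{L^2(I)},\ \mathrm{dist}(\eta_i,\Pi_i^0),\ \mathrm{dist}(\eta_i,\Pi_i^{\kappa_i})\big\}.$$

Distances are taken in $L^2(I)$, and the last entry is omitted if $\kappa_i=\infty$. Thus $E(I)=0$ means that, for each $i$, one of the equations $v_i=0$, $\mu_i=0$, $\mu_i=\kappa_i$ holds throughout the interior of $I$. We have

$$E(I')\le E(I)\quad\text{for }I'\subset I,\qquad E(I)\le C|I|^{3/2}.\tag{4}$$

The second inequality follows from Lemma 3.1. If $q_i\ge1$, then $\Pi^0_i$ contains the constants. If $q_i=0$, then either $v_i$ has a zero in $I$ or $\eta_i=0$ on $I$.

**LEMMA 3.2** *For every interval $I\subset I_0$ there are functions $z^I$, $\eta^I$ and $v^I=G(t,z^I,\eta^I)$, with $C^p(I)$ norms at most $C$, such that*

$$\|z-z^I\|_{L^\infty(I)}\le C|I|^{1/2}E(I),\quad\|\eta-\eta^I\|_{L^2(I)}\le CE(I),\quad\|\eta-\eta^I\|_{L^\infty(I)}\le CE(I)^{2/3}.$$

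*If $q_i=0$, then $v_i^I=0$ or $\eta_i^I=0$.*

*Proof.* If the first entry attains the minimum in $e_i(I)$, put $w_i=v_i$ and $w_i^I=0$. Otherwise put $w_i=\eta_i$, and let $w_i^I$ be a polynomial attaining the minimum. Then $\|w-w^I\|_{L^2(I)}\le E(I)$.

The function $w^I$ and all its derivatives are bounded independently of $I$. Indeed, if $q_i\ge1$, then $D^j\eta_i$ is bounded for $j<q_i$ because $\mu_i$ is finite. The $L^2(I)$ projection onto polynomials of degree less than $q_i$ is bounded in each seminorm $\|D^j\cdot\|_\infty$, $j<q_i$, and by scaling the bound does not depend on $I$.

Since $G$ is strongly monotone in $\eta$, the equations defining $w$ can be solved globally as $\eta=R(t,z,w)$. The map $R$ has bounded derivatives of orders $1,\dots,p$. Let $z^I$ solve $\dot z^I=F(t,z^I,R(t,z^I,w^I))$ and agree with $z$ at the left end of $I$. Put $\eta^I=R(t,z^I,w^I)$. Differentiation gives the $C^p$ bounds, and Gronwall's lemma gives the first two estimates.

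The function $\eta-\eta^I$ is uniformly Lipschitz. Its maximum is therefore at most $C(E(I)^{2/3}+|I|^{-1/2}E(I))$, and (4) gives the third estimate. ■

## 4. The linear limit system

In this section $A$ is a constant matrix with $\xi\cdot A\xi>0$ for $\xi\ne0$. We keep the notation $v_i=D^{q_i}y_i$ and the definition of the defect.

We shall use the following *elimination*. Suppose that $v-A\eta$ is a polynomial and that, for some $i$, either $\eta_i$ or $v_i$ is a polynomial. Then the other components satisfy a relation of the same kind. Its matrix is a principal submatrix or a Schur complement of $A$, and is again positive definite.

**LEMMA 4.1** *Let $(y_i,\eta_i)$, $i=1,\dots,r$, be $(q_i,\kappa_i)$-complementary on $\Omega$, and let $v-A\eta$ be a polynomial. Then all but countably many points of $\Omega$ have a neighbourhood with zero defect.*

*Proof.* We first show that $\eta$ and $v$ are continuous. The component $\eta_i$ is continuous if $q_i\ge2$ and nonincreasing if $q_i=1$. The components with $q_i=0$ solve a pointwise linear complementarity problem with a positive definite matrix, so they are Lipschitz functions of $t$ and of the other components. Hence $\eta$ and $v$ have one-sided limits everywhere, and their jumps satisfy $\Delta v=A\Delta\eta$.

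For $q_i=0$, complementarity gives $\Delta v_i\Delta\eta_i\le0$. For $q_i=1$, a jump of $\eta_i$ requires $\kappa_i=\infty$ and $y_i=0$. Then $y_i$ has a minimum, so $\Delta v_i\ge0\ge\Delta\eta_i$. Thus $\Delta\eta\cdot A\Delta\eta\le0$, and there are no jumps. In particular, $y_i\in C^{q_i}$.

We now use induction on $r$, the case $r=0$ being trivial. Let $\Sigma_i$ be the relatively closed set of points that have no neighbourhood with $e_i=0$. Then $y_i=0$ on $\Sigma_i$. Put $K=\bigcap_i\Sigma_i$. Near a point outside $K$ one index can be eliminated, so $\bigcup_i\Sigma_i\setminus K$ is countable by the induction hypothesis. It suffices to show that the set $K'$ of accumulation points of $K$ in $\Omega$ is finite.

By Rolle's theorem,

$$D^jy_i=0\ \text{ on }K'\qquad\text{for all }i\text{ and }0\le j\le q_i.\tag{5}$$

Write $\eta=A^{-1}v+b$ with a polynomial $b$, and put $Q_i=(-D)^{q_i}b_i$. After removal of finitely many points, $\Omega$ splits into intervals of the following two types.

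*Type 1: $0\le Q_i\le\kappa_i$ for all $i$.* Let $s<t$ be points of $K'$ in such an interval. By (5), integration by parts over $[s,t]$ produces no boundary terms. Hence $\int_s^t\eta_iv_i=-\kappa_i\int_s^ty_i^-$ and $\int_s^tb_iv_i=\int_s^tQ_iy_i$. Therefore

$$\int_s^tv\cdot A^{-1}v=-\sum_i\int_s^t\big(Q_iy_i^++(\kappa_i-Q_i)y_i^-\big)\le0.$$

So $v=0$ on $[s,t]$, and $(s,t)$ does not meet $K$. The interval thus contains at most two points of $K'$.

*Type 2: for some $j$, either $Q_j<0$ throughout or $Q_j>\kappa_j$ throughout.* Then

$$(-D)^{q_j}(A^{-1}v)_j=\mu_j-Q_j$$

has one sign and is locally bounded away from zero. By mollification, every divided difference of order $q_j$ of $(A^{-1}v)_j$ is nonzero. This function therefore has at most $q_j$ zeros in the interval. By (5) it vanishes on $K'$.

Hence $K'$ is finite. ■

The next lemma passes to the limit in almost linear systems. It assumes no bound on the polynomial parts, because we shall normalize by the defect, which may be much smaller than the solution.

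**LEMMA 4.2** *For $n\in\mathbb N$, let $(y_i^n,\eta_i^n)$ be $(q_i,\kappa_i^n)$-complementary on $(0,1)$, with defect $E^n$. Suppose that*

$$v^n=a^n+\alpha^n,\qquad\eta^n=b^n+\beta^n,\qquad\alpha^n-A\beta^n\to0\ \text{ in }L^2,$$

*where $a^n,b^n$ are polynomials of bounded degree and $\alpha^n,\beta^n$ are bounded in $L^2$. If $q_i=0$, suppose also that $a_i^n=0$ or $b_i^n=0$. Then there are a subsequence and a countable compact set $\Sigma\supset\{0,1\}$ such that every point of $[0,1]\setminus\Sigma$ has a neighbourhood $I$ with $E^n(I)\to0$.*

*Proof.* We pass to subsequences freely. Let $\alpha^n\rightharpoonup\alpha$ and $\beta^n\rightharpoonup\beta$, so that $\alpha=A\beta$, and let $\kappa_i^n\to\kappa_i\in[0,\infty]$. Write $y_i^n=P_i^n+W_i^n$, where $W_i^n$ is the $q_i$-fold primitive of $\alpha_i^n$ starting at $0$ and $P_i^n$ is a polynomial. Put $Q_i^n=(-D)^{q_i}b_i^n$.

We may assume that each of the polynomial sequences $P_i^n$, $Q_i^n$, $\kappa_i^n-Q_i^n$ either converges or *diverges*. The latter means that its norm tends to infinity and the normalized polynomials converge. If $\kappa_i^n=\infty$, we count the third sequence as diverging to $+\infty$.

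Let $Z$ be the finite set consisting of $0$, $1$ and the zeros in $[0,1]$ of the normalized limits. Fix a component $\Omega$ of $[0,1]\setminus Z$. Each divergent sequence tends to $+\infty$ or $-\infty$ locally uniformly in $\Omega$. We claim that

$$\limsup_n\int\chi\,(\alpha_i^n-\alpha_i)(\beta_i^n-\beta_i)\le0\qquad\text{for all }i\text{ and }0\le\chi\in C_c^\infty(\Omega).\tag{6}$$

We omit the index $i$ while proving this. Equality in (2) reads

$$\int\beta^nD^q(\chi y^n)=-\int\chi\big(Q^ny^n+\kappa^n(y^n)^-\big)=-\int\chi\big(Q^n(y^n)^++(\kappa^n-Q^n)(y^n)^-\big).\tag{7}$$

If $P^n$ converges, then $y^n\rightharpoonup y$ in $H^q$, and the derivatives of order less than $q$ converge strongly. In that case the integral in (6) equals

$$\int\beta^nD^q(\chi y^n)-\int\beta\,D^q(\chi y)+o(1).\tag{8}$$

*Case 1: $P^n$ diverges and $q\ge1$.* The functions $W^n$ are uniformly bounded. On a compact subinterval of $\Omega$, the function $y^n$ therefore has no zero for large $n$. There $e^n=0$, and $\beta^n$ is a polynomial of bounded degree, so it converges strongly. Thus (6) holds, and $\beta$ is a polynomial on $\Omega$.

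*Case 2: $P^n$ converges, and $Q^n$ and $\kappa^n-Q^n$ both diverge.* Since $0\le Q^n+(-D)^q\beta^n\le\kappa^n$, both tend to $+\infty$. The left side of (7) is bounded, so $y=0$ on $\Omega$. It is also nonpositive for large $n$, and (8) gives (6). Here $\alpha=-\lim a^n$ is a polynomial on $\Omega$.

*Case 3: $P^n$ diverges and $q=0$.* Then $b^n=0$. Interchanging $y^n$ and $\eta^n$ gives Case 2. Thus (6) holds, and $\beta=0$ on $\Omega$.

*Case 4: $P^n$ converges, and $Q^n$ or $\kappa^n-Q^n$ converges.* We may assume that $Q^n$ converges. Otherwise we replace $(y^n,\eta^n)$ by $(-y^n,\pi^n-\eta^n)$ with $\pi^n\in\Pi^{\kappa^n}$. This preserves complementarity and the defect, and conjugates $A$ by a diagonal sign matrix. After subtracting polynomials of degree less than $q$ from $\eta^n$ and $b^n$, we may also assume that $b^n$ converges. Then $\eta^n\rightharpoonup\eta$.

The pair $(y,\eta)$ is $(q,\kappa)$-admissible. In particular, $y\ge0$ if $\kappa=\infty$, because (7) bounds $\kappa^n\int\chi(y^n)^-$. By (7) and (8), the upper limit in (6) is at most

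$$-\int\eta\,D^q(\chi y)-\kappa\int\chi y^-,\tag{9}$$

which is nonpositive by (2). This proves (6).

Sum (6) over $i$ and use the positivity of $A$. It follows that $\beta^n\to\beta$ and $\alpha^n\to\alpha$ strongly in $L^2_{\rm loc}(\Omega)$. In Cases 1–3 we obtain $e_i^n(I)\to0$ for every compact interval $I\subset\Omega$. In Case 4 the expression (9) must vanish, so the limit pair is complementary. Moreover $\limsup_n e_i^n(I)\le e_i(I)$, where $e_i$ refers to the limit pair.

Eliminate the indices of Cases 1–3 from $\alpha=A\beta$. The remaining limit pairs satisfy the hypotheses of Lemma 4.1 on $\Omega$. Their exceptional set is countable and relatively closed. Let $\Sigma$ be the union of $Z$ and these sets over the finitely many components $\Omega$. ■

## 5. Regularity

We return to (S). Fix $\theta\in(0,1)$, and put

$$\tau=\frac{2}{2p+1},\qquad\Phi(I)=|I|^\theta E(I)^\tau.$$

A *dyadic subinterval of generation $j$* arises from $j$ successive bisections. We shall magnify an interval and cover the singular set of the limit. This device comes from geometric measure theory (compare Federer, 1970). The factor $|I|^\theta$ makes a countable set cheap to cover, even if the defect does not decay near it.

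**LEMMA 5.1** *There is $L\in\mathbb N$ such that every interval $I\subset I_0$ with $E(I)\ge L|I|^{p+1/2}$ has a partition into dyadic subintervals $I'$ of generations $1,\dots,L$ with*

$$\sum\Phi(I')\le\Phi(I).$$

*Proof.* Otherwise there is, for each $n$, an interval $I_n=[t_n,t_n+\ell_n]$ that violates the assertion with $L=n$. Since $E(I_n)\le E(I_0)$, we have $\ell_n\to0$. We may assume that $t_n\to t_*$. Put $A=G_\eta(t_*,z(t_*),\eta(t_*))$. Lemma 3.2 and the continuity of $G_\eta$ give

$$\|v-v^{I_n}-A(\eta-\eta^{I_n})\|_{L^2(I_n)}=o(E(I_n)).\tag{10}$$

Replacing $v^{I_n}$ and $\eta^{I_n}$ by their Taylor polynomials of degree $p-1$ causes an $L^2$ error of order $\ell_n^{p+1/2}=o(E(I_n))$.

Put $\sigma_n=\ell_n^{-1/2}E(I_n)$, and define

$$y_i^n(s)=\frac{y_i(t_n+\ell_ns)}{\sigma_n\ell_n^{q_i}},\qquad\eta^n(s)=\frac{\eta(t_n+\ell_ns)}{\sigma_n},\qquad\kappa_i^n=\frac{\kappa_i\ell_n^{q_i}}{\sigma_n}.$$

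Let $a^n,b^n$ be the correspondingly rescaled Taylor polynomials. By (10) and Lemma 3.2, the hypotheses of Lemma 4.2 hold. The rescaled defect is $E^n(I')=E(t_n+\ell_nI')/E(I_n)\le1$.

Enumerate the resulting set $\Sigma$ as $s_1,s_2,\dots$. For each $j$ choose one or two dyadic intervals with $|I'|^\theta\le2^{-j-2}$ whose union is a neighbourhood of $s_j$ in $[0,1]$. Finitely many of these neighbourhoods cover a neighbourhood of $\Sigma$. Keep the maximal intervals among those used. They do not overlap, and they satisfy $\sum|I'|^\theta\le1/2$.

The closure of the rest of $[0,1]$ is disjoint from $\Sigma$. It can therefore be divided into finitely many dyadic intervals with $E^n(I')\to0$. We obtain a dyadic partition of $[0,1]$, independent of $n$, with

$$\sum|I'|^\theta E^n(I')^\tau\le\tfrac12+o(1).$$

For large $n$ this contradicts the choice of $I_n$. ■

We now subdivide adaptively, in the manner of Birman, Solomyak (1967).

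**THEOREM 5.1** *Consider a solution of (S), and let $\gamma>2/(2p+1)$. For every $\delta\in(0,1]$, the interval $I_0$ has a partition into at most $C\delta^{-\gamma}$ intervals $I$ with $E(I)\le\delta$.*

*Proof.* Choose $\theta$ with $\tau+\theta<\gamma$. If $E(I)\ge L|I|^{p+1/2}$, we subdivide $I$ by Lemma 5.1. Otherwise we bisect it, and then $\sum\Phi(I')\le2\Phi(I)\le2L^\tau|I|^{1+\theta}$. In both cases $\sum|I'|^{1+\theta}\le2^{-\theta}|I|^{1+\theta}$. Hence the quantity

$$\Psi(I)=\Phi(I)+\frac{2L^\tau}{1-2^{-\theta}}\,|I|^{1+\theta}$$

satisfies $\sum\Psi(I')\le\Psi(I)$ at every subdivision.

Start from $I_0$. In each round, subdivide all current intervals with $E(I)>\delta$. By (4), these have length at least $c\delta^{2/3}$, so the process stops after $O(1+|\log\delta|)$ rounds.

Each subdivided interval has $\Psi(I)\ge c\delta^{\tau+\theta}$, while the sum of $\Psi$ over the current partition never exceeds $\Psi(I_0)$. So at most $C\delta^{-\tau-\theta}$ intervals are subdivided in a round. Each produces at most $2^L$ pieces, and the assertion follows. ■

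We can now state the approximate form of the structural assumption.

**THEOREM 5.2** *Let (A1)–(A4) hold with $p<\infty$, and let $\gamma>2/(2p+1)$. For every $\delta\in(0,1]$ there are a partition of $[0,T]$ into at most $C\delta^{-\gamma}$ intervals $I$ and functions $u^I$ such that*

$$\|u^I\|_{C^p(I)}\le C,\qquad\|\tilde u-u^I\|_{L^2(I)}\le C\delta,\qquad\|\tilde u-u^I\|_{L^\infty(I)}\le C\delta^{2/3}.$$

*For $C^\infty$ data this holds for every finite $p$ and every $\gamma>0$.*

*Proof.* Apply Theorem 5.1 on each interval from Lemma 2.1. Put $u^I=U(t,z^I,\eta^I)$ and use Lemma 3.2. For the last statement, take $p$ sufficiently large. ■

**COROLLARY 5.1** *Let (A1)–(A4) hold with $p=\infty$. Then $\tilde u$ belongs to the Besov space $B^s_{\sigma,\infty}$ whenever $0<\sigma<\infty$ and $0<s<1+1/\sigma$. In particular, $\tilde u\in H^s$ for all $s<3/2$.*

*Proof.* Fix an integer $M>1+1/\sigma$ and $\varepsilon>0$. For small $h>0$, apply Theorem 5.2 with $\delta^{2/3}=h^M$, with $p\ge M$, and with $\gamma$ so small that there are $O(h^{-\varepsilon})$ nodes.

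If $[t,t+Mh]$ contains no node, the $M$-th difference $\Delta_h^M\tilde u(t)$ is $O(h^M)$. The other points $t$ form a set of measure $O(h^{1-\varepsilon})$. There the difference is $O(h)$, because $\tilde u$ is Lipschitz by Lemma 3.1. Hence $\|\Delta_h^M\tilde u\|_{L^\sigma}\le Ch^{1+(1-\varepsilon)/\sigma}$. ■

A single corner excludes $s>1+1/\sigma$, and it also excludes $H^{3/2}$.

## 6. Convergence of control parameterization

Let $\mathcal U_{N,k}$ be the set of controls that are piecewise polynomials of degree at most $k$, with at most $N$ pieces and arbitrary nodes.

**THEOREM 6.1** *Let (A1)–(A4) hold with $p\ge k+2$. There is $\beta<1$ such that, for every $N$, one can add at most $CN^\beta$ nodes to the uniform grid with $N$ cells and find a piecewise polynomial $u$ of degree at most $k$ on the new grid with*

$$\|u-\tilde u\|_{L^2}\le CN^{-(k+1)}.$$

*If $2p>3k+2$, the same holds in $L^\infty$. If $p=\infty$, every $\beta>0$ is possible in both statements.*

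*Proof.* Add the nodes from Theorem 5.2. On each resulting cell, replace $u^I$ by a Taylor polynomial of degree $k$. This causes a uniform error $O(N^{-(k+1)})$.

For the $L^2$ estimate take $\delta=N^{-(k+3/2)}$. Since $p\ge k+2$, we can choose $\gamma$ with $\beta=\gamma(k+3/2)<1$. The remaining error is at most $CN^{\beta/2}\delta\le CN^{-(k+1)}$.

For the $L^\infty$ estimate take $\delta=N^{-3(k+1)/2}$. Since $2p>3k+2$, we can choose $\gamma$ with $\beta=3\gamma(k+1)/2<1$. If $p=\infty$, then $\gamma$ is arbitrarily small in both cases. ■

The order $k+1$ is the best possible for degree $k$, as the function $t^{k+1}$ shows. The additional nodes depend on the solution, so we make the nodes unknowns of the discretized problem. As in Alt (2003), the state equation is solved exactly. We need two more assumptions.

**(A5)** $g_i(x_0)<0$ whenever $q_i\ge1$.

**(A6)** There is $\rho\in(0,\infty]$ such that $J(u)\ge J(\tilde u)+c\|u-\tilde u\|_{L^2}^2$ for all feasible $u$ with $\|u-\tilde u\|_{L^\infty}\le\rho$.

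The discretized problem is

$$\text{(OC)}_{N,k}\qquad\mathrm{Min}\ J(u)\quad\text{over all feasible }u\in\mathcal U_{N,k}\text{ with }\|u-\tilde u\|_{L^\infty}\le\rho.$$

The last restriction selects the local solution under consideration and is void if $\rho=\infty$.

**THEOREM 6.2** *Let (A1)–(A5) hold with $2p>3k+2$. For all sufficiently large $N$ there is a feasible $u\in\mathcal U_{N,k}$ with*

$$\|u-\tilde u\|_{L^\infty}\le CN^{-(k+1)}.$$

*If (A6) also holds, then every solution $u_N$ of* $\text{(OC)}_{N,k}$ *satisfies*

$$0\le J(u_N)-J(\tilde u)\le CN^{-(k+1)},\qquad\|u_N-\tilde u\|_{L^2}\le CN^{-(k+1)/2}.$$

*The same is true if $u_N$ is optimal only up to $N^{-(k+1)}$.*

*Proof.* We first construct a direction that points into the feasible set. By (A3) and a partition of unity, there is a continuous function $\xi$ with $\partial_uc_i\,\xi(t)\le-1$ for all $i\in\mathcal A(t)$. Put $\bar u=e^{Kt}\xi(t)$ with $K$ large. The linearized state is $O(e^{Kt}/K)$. The linearized constraint $\bar g_i$ therefore satisfies

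$$D^{q_i}\bar g_i=e^{Kt}\big(\partial_uc_i\,\xi+O(1/K)\big),\qquad D^j\bar g_i(0)=0\quad\text{for }j<q_i.$$

As $K\to\infty$, it follows that $K^{q_i}e^{-Kt}\bar g_i\to\partial_uc_i\,\xi$ uniformly on compact subsets of $(0,T]$, and on all of $[0,T]$ if $q_i=0$. By (A5) we can fix $K$ such that $\bar g_i\le-2c$ on a neighbourhood $O_i$ of the $i$-th contact set. Replace $\bar u$ by a fixed step function, so close to it that $\bar g_i\le-c$ on $O_i$.

Let $u'$ be the $L^\infty$ approximation from Theorem 6.1 for $\lfloor N/2\rfloor$ cells. Put $\varepsilon=N^{-(k+1)}$ and $u=u'+s\bar u$. For large $N$ we have $u\in\mathcal U_{N,k}$. For small $s>0$, its state $x$ satisfies

$$g_i(x,u)\le g_i(\tilde x,\tilde u)+s\bar g_i+C(\varepsilon+s^2).$$

Take $s$ to be a large fixed multiple of $\varepsilon$. For large $N$ the right side is then negative on $O_i$. It is also negative outside $O_i$, where $g_i(\tilde x,\tilde u)$ is bounded away from zero. This proves the first assertion.

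It follows that $J(u)\le J(\tilde u)+C\varepsilon$, and (A6) gives the remaining estimates. ■

For $C^\infty$ data, every prescribed order is thus attained with $O(N)$ unknowns by a suitable fixed degree. At equal degree, our estimate for the discrete minimizer is weaker than the one Alt obtains under his structural assumption. Order $k+1$ in $L^2$ is recovered by solving $\text{(OC)}_{N,2k+1}$.

The following example shows that high order can be lost if (A3) or (A4) fails at a single instant.

**EXAMPLE 6.1** Identify $\mathbb R^2$ with $\mathbb C$. Let $T=1$ and $s=1-t$, let $\nu\ge2$ be an integer, and put

$$w=(\mathrm i+3\nu s^{\nu-1})\,x+s^\nu u,\qquad\tilde x=s^{3\nu}\exp\Big(-\frac{\mathrm i\,s^{1-\nu}}{\nu-1}\Big),\qquad\tilde u=\dot{\tilde x}.$$

Then $w=0$ along $(\tilde x,\tilde u)$, and $|\tilde u|$ is comparable to $s^{2\nu}$. Consider the strictly convex problem

$$\mathrm{Min}\int_0^1\Big(\tfrac12|u|^2+K(\mathrm{Re}\,w+\mathrm{Im}\,w)\Big)dt,\qquad\dot x=u,\quad x(0)=\tilde x(0),\quad\mathrm{Re}\,w\ge0,\quad\mathrm{Im}\,w\ge0.$$

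For any control put $\vartheta=(x-\tilde x)/\tilde x$. Then $w=s^\nu\tilde x\dot\vartheta$ and $u-\tilde u=\tilde u\vartheta+\tilde x\dot\vartheta$. Let $M(t)=\int_t^1|\tilde u|^2=O(s^{4\nu+1})$. Integration by parts gives

$$\int_0^1\overline{\tilde u}\,(u-\tilde u)\,dt=\int_0^1\omega w\,dt,\qquad\omega=\frac{M+\overline{\tilde u}\,\tilde x}{s^\nu\tilde x}=O(s).$$

For $K\ge\sup|\omega|$, every feasible $u$ therefore satisfies $J(u)\ge J(\tilde u)+\frac12\|u-\tilde u\|_{L^2}^2$. The multipliers are $K+\mathrm{Re}\,\omega$ and $K-\mathrm{Im}\,\omega$. The data are polynomial, and (A1)–(A6) hold, except that (A3) fails at $t=1$.

For small $\sigma$, the range $\sigma\le s\le2\sigma$ contains at least $c\sigma^{1-\nu}$ intervals of length $c\sigma^\nu$ on which $|\mathrm{Re}\,\tilde u|\ge c\sigma^{2\nu}$, with alternating signs. The real part of $u\in\mathcal U_{N,k}$ changes sign at most $(k+1)N$ times. Choose $\sigma^{1-\nu}=C(k+1)N$ with $C$ large. Then $\mathrm{Re}\,u\cdot\mathrm{Re}\,\tilde u\le0$ on a fixed fraction of these intervals. Hence

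$$\|u-\tilde u\|_{L^2}\ge c\,\big((k+1)N\big)^{-(2\nu+1/2)/(\nu-1)}.$$

The order is thus bounded independently of $k$, and the bound tends to $2$ as $\nu\to\infty$.

The same $\tilde u$ is the unique minimizer of $\int_0^1|w|^2dt$ without inequality constraints. For that problem (A1)–(A3) hold, and $H_{uu}$ is singular only at $t=1$.

## 7. Bang and singular arcs

If the control enters linearly, (A4) fails. Theorem 5.1 still applies, with the switching function in the role of the constraint and the control in the role of the multiplier. Consider

$$\text{(OA)}\qquad\mathrm{Min}\ \phi(x(T)),\qquad\dot x=f(x)+\sum_{i=1}^mu_ib_i(x),\quad x(0)=x_0,\quad\underline u_i\le u_i\le\overline u_i,$$

with $C^\infty$ data and finite bounds $\underline u_i<\overline u_i$. Integral costs that are affine in $u$ can be included by an additional state.

Let $(\tilde x,\tilde u)$ be optimal, with adjoint $\lambda$ and switching functions $y_i=\lambda b_i(\tilde x)$. Thus $\tilde u_i=\underline u_i$ where $y_i>0$, and $\tilde u_i=\overline u_i$ where $y_i<0$. With $[X,Y]=Y_xX-X_xY$, define $b_i^0=b_i$ and $b_i^{j+1}=[b_i^j,f]$. For some $q\ge1$ we assume:

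**(A7)** For all $i,l$, we have identically $[b_i^j,b_l^j]=0$ if $j\le q-1$, and $[b_i^j,b_l^{j+1}]=0$ if $j\le q-2$.

**(A8)** For every $t$, the matrix $\big(\lambda(t)[b_l^{q-1},b_i^q](\tilde x(t))\big)_{i,l\in\mathcal S(t)}$ is positive definite. Here $\mathcal S(t)$ is the set of indices $i$ for which $t$ is a nonisolated zero of $y_i$.

Condition (A8) is the strict generalized Legendre-Clebsch condition of order $q$. For $m=q=1$, condition (A7) is void. Fuller's problem satisfies both conditions with $q=2$.

**THEOREM 7.1** *Let (A7) and (A8) hold, and let $k\ge0$. For all sufficiently large $N$ there is $u\in\mathcal U_{N,k}$ that satisfies the control bounds and whose state $x$ satisfies*

$$\|x-\tilde x\|_{L^\infty}\le CN^{-(k+1)}.$$

*In particular, the infimum of (OA) over $\mathcal U_{N,k}$ exceeds the optimal value by at most $CN^{-(k+1)}$.*

*Proof.* We apply the transformation of Goh (1966) $q$ times. Let $X$ and $X_i^j$ be the Hamiltonian vector fields of $\lambda f(x)$ and $h_i^j=\lambda b_i^j(x)$. They satisfy the same bracket relations as $f$ and $b_i^j$. Let $\Theta_j(w)$ be the time-one flow of $w\cdot X^j=\sum_iw_iX_i^j$.

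Fix $t_0$. Near $t_0$ define $\zeta_0=(\tilde x,\lambda)$, $w_0=\tilde u$, and

$$w_{j+1}(t)=\int_{t_0}^tw_j,\qquad\zeta_j=\Theta_j(w_{j+1})\,\zeta_{j+1},\qquad0\le j<q.$$

Suppose that $\dot\zeta_j=(X+w_j\cdot X^j)(\zeta_j)$, as is true for $j=0$. Since the fields $X_i^j$ commute, $\zeta_{j+1}$ follows the pull-back of $X$ by $\Theta_j(w_{j+1})$. For $j\le q-2$, this pull-back equals $X+w_{j+1}\cdot X^{j+1}$ by (A7). By induction, $z=\zeta_q$ satisfies a differential equation whose right side is a smooth function of $(z,w_q)$.

Furthermore, $\frac d{dt}h_i^j(\zeta_j)=-h_i^{j+1}(\zeta_j)$ for $j<q$, and $h_i^{j+1}$ is invariant under $\Theta_j$ for $j\le q-2$. Hence

$$(-D)^qy_i=h_i^q\big(\Theta_{q-1}(w_q)\,z\big).$$

Put

$$\eta_i=(-1)^q\big(w_{q,i}-\underline u_i(t-t_0)^q/q!\big),\qquad\kappa_i=\overline u_i-\underline u_i.$$

Then $(-D)^q\eta_i=\tilde u_i-\underline u_i$, so $(y_i,\eta_i)$ is $(q,\kappa_i)$-complementary.

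On a small one-sided neighbourhood of $t_0$, the controls with $i\notin\mathcal S(t_0)$ are constant, and we treat their $\eta_i$ as given polynomials. For the other indices, the derivative of $D^qy$ with respect to $\eta$ at $t_0$ is the matrix in (A8). As in Lemma 2.1, we can thus divide $[0,T]$ into finitely many intervals carrying systems (S), for any finite $p$.

Put $\varepsilon=N^{-(k+2)}$ and $\delta=\varepsilon^{3q}$. Choose $p\ge q+k+1$ so large that Theorem 5.1 gives $o(N)$ intervals $I$. On each of them put $u^I=\underline u+(-D)^q\eta^I$, keeping the constant components of $\tilde u$. These functions are uniformly bounded in $C^{k+1}$.

The difference $e=\eta-\eta^I$ satisfies $|e|\le C\varepsilon^{2q}$ and $|D^qe|\le C$. Suppose that $|I|\ge\varepsilon$. The interpolation inequality on subintervals of length $\varepsilon^2$ gives

$$|D^{q-1}e|\le C\big(\varepsilon^{-2(q-1)}\|e\|_\infty+\varepsilon^2\|D^qe\|_\infty\big)\le C\varepsilon^2.$$

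So the integral of $\tilde u-u^I$ over any subinterval of $I$ is $O(\varepsilon^2)$. Averaging over subintervals of length $\varepsilon$ shows that $u^I$ violates the control bounds by at most $C\varepsilon$. If $|I|<\varepsilon$, we replace $u^I$ by any constant within the bounds.

Add a uniform grid with $\lfloor N/2\rfloor$ cells, and take Taylor polynomials of degree $k$. Contract the result towards the centre of the control box by a factor $1-CN^{-(k+1)}$. This gives a control $u\in\mathcal U_{N,k}$ within the bounds, and

$$\sup_t\Big|\int_0^t(u-\tilde u)\Big|\le C\big(N\varepsilon+N^{-(k+1)}\big)\le CN^{-(k+1)}.$$

Since $b_i(\tilde x)$ is Lipschitz in $t$, integration by parts gives the same bound for $\int_0^t(u_i-\tilde u_i)b_i(\tilde x)$. Gronwall's lemma completes the proof. ■
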